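# A short proof of Zagrodny's theorem on weak* approximation of subgradients

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zagrodny gave a condition, expressed by the distance to a generating set, under which a sequence of proper lower semicontinuous convex functions on a weakly compactly generated Banach space has subgradients tending weak* to zero. We obtain his theorem by applying the Brøndsted–Rockafellar theorem to each function in a suitable equivalent norm. No subdifferential calculus is needed.

**Keywords:** subdifferentials, Brøndsted–Rockafellar theorem, equivalent norms, Attouch's theorem, Mosco convergence, weakly compactly generated Banach spaces.

## 1. Introduction

Suppose that proper lower semicontinuous convex functions $f_n$ on a reflexive Banach space Mosco converge to $f$. By Attouch's theorem, every subgradient of $f$ is a norm limit of subgradients of the $f_n$, see Attouch (1984). Reflexivity cannot be omitted, see Attouch and Beer (1993). In weakly compactly generated spaces, Zagrodny (2005) obtained weak* limits instead, for functions with a common upper bound on some open set. In the main result of Zagrodny (2007), Theorem 2 there and here, the subgradient to be approximated is normalized to be zero, and the upper bound gives way to the lower bound

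$$f_n(x)+Md_Q(x)+\epsilon_n\ge 0,\qquad \epsilon_n\to0. \tag{1}$$

Here $d_Q$ is the distance to a symmetric convex weakly compact set $Q$ generating the space.

The purpose of this note is to simplify the proof of that theorem. The original proof reduces to the case $f_n(0)=0$ and applies the Brøndsted–Rockafellar theorem to $f_n+Md_Q$. It then splits the resulting functional by the Moreau–Rockafellar sum rule, estimates the part coming from $\partial d_Q$, and transfers the estimates to the part in $\partial f_n$.

We build $Q$ into the norm instead. Let $B$ be the unit ball. The norm whose unit ball is $Q+\lambda B$ has the dual norm

$$\sup_{q\in Q}|\langle x^*,q\rangle|+\lambda\|x^*\|.$$

A functional whose new norm is of order $\lambda$ is therefore both small on $Q$ and bounded in the old norm, and these are the two properties required. The Brøndsted–Rockafellar theorem supplies such a functional directly in $\partial f_n$. The sum rule, the subgradients of $d_Q$, the transfer of estimates and the preliminary reduction all disappear. We also derive the two consequences for Mosco convergence given in Zagrodny (2007). For the second of them, one convexity inequality replaces the argument by contradiction used there to verify (1).

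The ingredients are known. Borwein (1982) changes the norm in order to get more out of the Brøndsted–Rockafellar theorem. Up to scaling, the balls $Q+\lambda B$ are those of Davis, Figiel, Johnson and Pełczyński (1974). Using a variational principle on a ball so as to land in its interior is standard, see for example Theorem 5.1 and Proposition 6.1 of Lassonde (2019). Our contribution is the observation that (1) is exactly suited to these balls.

For later work on convergence of subgradients, see Zagrodny (2013), and Correa, Pérez-Aros and Santander (2025). The latter treat $\Gamma$-convergence by separable reduction, under an equicoercivity assumption on the conjugates which is not made here. We have not had access to the text of the former. Our comparison is with the proof of 2007, the only earlier proof of the theorem known to us.

## 2. Preliminaries

Throughout, $E$ is a real Banach space with closed unit ball $B$ and dual $E^*$. A symmetric convex set $Q$ *generates* $E$ if $E=\mathrm{cl}\bigcup_{m=1}^\infty mQ$. The space is *weakly compactly generated* (WCG) if such a $Q$ can be chosen weakly compact. We write

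$$d_Q(x):=\inf_{q\in Q}\|x-q\|,\qquad \sigma_Q(x^*):=\sup_{q\in Q}|\langle x^*,q\rangle|.$$

Let $Q$ be nonempty, bounded, symmetric and convex, and let $\lambda>0$. The set $\mathrm{cl}(Q+\lambda B)$ is bounded, symmetric and convex and contains $\lambda B$, so it is the closed unit ball of an equivalent norm $|\cdot|$. The supremum of a linear functional over a sum of sets is the sum of the suprema. Hence the dual norm is

$$|x^*|=\sigma_Q(x^*)+\lambda\|x^*\|. \tag{2}$$

For a convex function $f:E\to\mathbb R\cup\{\infty\}$, the relation $x^*\in\partial f(x)$ means that $f(x)$ is finite and $f(z)\ge f(x)+\langle x^*,z-x\rangle$ for all $z\in E$. By convexity, it is enough that this inequality hold for $z$ near $x$.

The only result used in the proof of Theorem 2 is the following classical one, from Brøndsted and Rockafellar (1965).

**THEOREM 1** *Let $g$ be a proper lower semicontinuous convex function on a Banach space $(E,|\cdot|)$. Then $g$ has a subgradient at some point. If $\epsilon>0$ and $g(y)\le\inf g+\epsilon$, then there are $x\in E$ and $x^*\in\partial g(x)$ with*

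$$|x-y|\le\sqrt\epsilon\quad\text{and}\quad |x^*|\le\sqrt\epsilon .$$

For the applications, recall that $f$ is the *Mosco limit* of $\{f_n\}$ if for every $x\in E$:

**S1:** $f(x)\le\liminf f_n(x_n)$ for all sequences $x_n\to x$ weakly;

**S2:** $f(x)=\lim f_n(x_n)$ for some sequence $x_n\to x$ in norm.

Condition (S1) passes to subsequences, since the missing terms can be set equal to $x$. In the applications we also use the Eberlein–Šmulian theorem: weakly compact subsets of $E$ are weakly sequentially compact.

## 3. Results

For weakly compact $Q$, the following statement is Theorem 2 of Zagrodny (2007). We assume only that $Q$ is bounded.

**THEOREM 2** *Let a bounded symmetric convex set $Q$ generate $E$. Let $M>0$ and $0<\epsilon_n\to0$. Suppose that the proper lower semicontinuous convex functions $f_n:E\to\mathbb R\cup\{\infty\}$ satisfy:*

**i:** *$f_n(y_n)\to0$ for some sequence $y_n\to0$;*

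**ii:** *$f_n(x)+Md_Q(x)+\epsilon_n\ge0$ for all $n\in\mathbb N$ and $x\in E$.*

*Then there are $x_n\in E$ and $x_n^*\in E^*$ such that:*

**a:** *$x_n\to0$ and $f_n(x_n)\to0$;*

**b:** *$x_n^*\in\partial f_n(x_n)$ for all $n$;*

**c:** *$x_n^*\to0$ in the weak\* topology;*

**d:** *for some positive numbers $r_n\to0$ and $k_n\to\infty$, we have $|\langle x_n^*,k_nq\rangle|\le r_n$ for all $q\in Q$ and all $n$.*

*Proof.* Put

$$t_n:=\big(\epsilon_n+|f_n(y_n)|+M\|y_n\|\big)^{1/2},$$

so that $0<t_n\to0$. For the finitely many $n$ with $t_n>1/2$, choose any pair satisfying (b). For each remaining $n$, give $E$ the norm $|\cdot|_n$ with unit ball

$$C_n:=\mathrm{cl}\Big(Q+\frac{t_n}{M}B\Big).$$

Since $2t_nQ\subset Q$, on the ball $D_n:=y_n+2t_nC_n$ we have $Md_Q\le M\|y_n\|+2t_n^2$. Thus (ii) gives

$$f_n\ge f_n(y_n)-3t_n^2\quad\text{on }D_n. \tag{3}$$

Apply Theorem 1, in the norm $|\cdot|_n$ and with $\epsilon=3t_n^2$, to the function equal to $f_n$ on $D_n$ and to $\infty$ elsewhere. It has a subgradient $x_n^*$ at a point $x_n$, with

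$$|x_n-y_n|_n\le\sqrt3\,t_n,\qquad |x_n^*|_n=\sigma_Q(x_n^*)+\frac{t_n}{M}\|x_n^*\|\le\sqrt3\,t_n, \tag{4}$$

where the equality is (2). We read the conclusions off (4).

As $\sqrt3<2$, the point $x_n$ is interior to $D_n$, which gives (b). The subgradient inequality yields $f_n(x_n)-f_n(y_n)\le\langle x_n^*,x_n-y_n\rangle\le3t_n^2$, so $f_n(x_n)\to0$ by (3) and (i). The sets $C_n$ are uniformly bounded, so $x_n\to0$. This is (a).

Finally, $\|x_n^*\|\le\sqrt3M$ and $\sigma_Q(x_n^*)\le\sqrt3\,t_n$ for large $n$. Thus $\{x_n^*\}$ is bounded and tends to zero pointwise on the dense set $\bigcup_m mQ$, which gives (c). For (d), take $r_n:=(\sigma_Q(x_n^*)+1/n)^{1/2}$ and $k_n:=1/r_n$ for all $n$. ∎

**Remark 1** Assumption (ii) was used only on the sets $D_n$, and these eventually lie in any given neighbourhood of $0$. It is therefore enough to assume (ii) on one such neighbourhood: the finitely many further indices are treated like those with $t_n>1/2$.

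**Remark 2** Properness and convexity are standing assumptions in Zagrodny (2007), although they are not repeated in his Theorem 2. Convexity cannot be dropped. The functions $f_n(x)=e^{-x^2}/n$ on $\mathbb R$ satisfy (i) and (ii), but the subgradient inequality holds for them at no point.

The next example shows that the dependence of the norm on $n$ is essential to the argument.

**Example 1** In $E=c_0$, let $f_n$ be the $n$-th coordinate functional, and let $Q:=\{x : |f_i(x)|\le1/i\text{ for all }i\}$. This set is compact and generates $E$. Conditions (i) and (ii) hold with $y_n=0$, $M=1$ and $\epsilon_n=1/n$. The only subgradient of $f_n$ is $f_n$ itself, which has norm one. So the subgradients tend to zero in no fixed equivalent norm.

We turn to Theorems 3 and 4 of Zagrodny (2007). In both, $f$ and $f_n$ are proper, lower semicontinuous and convex, $f$ is the Mosco limit of $\{f_n\}$, and $\bar x^*\in\partial f(\bar x)$. Put

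$$g_n(x):=f_n(\bar x+x)-f(\bar x)-\langle\bar x^*,x\rangle .$$

Then $\partial g_n(x)=\partial f_n(\bar x+x)-\bar x^*$, and the $g_n$ satisfy (i) by (S2). Moreover, for each nonempty weakly compact set $K$ there are positive numbers $\epsilon_n\to0$ with

$$g_n\ge-\epsilon_n\quad\text{on }K. \tag{5}$$

For this we follow Zagrodny's argument. Being weakly lower semicontinuous, $g_n$ attains its minimum over $K$ at some $q_n$. Suppose that $g_n(q_n)\le-\delta<0$ along a subsequence. A further subsequence of $\{q_n\}$ has a weak limit $q$, and (S1) gives $f(\bar x+q)-f(\bar x)-\langle\bar x^*,q\rangle\le-\delta$. This contradicts $\bar x^*\in\partial f(\bar x)$. Hence we may take $\epsilon_n:=1/n+\max\{0,-g_n(q_n)\}$.

**THEOREM 3** (Attouch) *Let $f,f_1,f_2,\dots$ be proper lower semicontinuous convex functions on a reflexive Banach space $E$. Suppose that $f$ is the Mosco limit of $\{f_n\}$ and that $\bar x^*\in\partial f(\bar x)$. Then there are $x_n\to\bar x$ and $x_n^*\in\partial f_n(x_n)$ with $f_n(x_n)\to f(\bar x)$ and $\|x_n^*-\bar x^*\|\to0$.*

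*Proof.* Take $Q=K=B$. By (5), the $g_n$ satisfy (ii) on $B$, so Theorem 2 applies to them by Remark 1. For this $Q$, conclusion (d) gives norm convergence. ∎

**THEOREM 4** (Zagrodny) *Let a symmetric convex weakly compact set $Q$ generate $E$, and let $f,f_1,f_2,\dots$ be proper lower semicontinuous convex functions on $E$. Suppose that:*

**i:** *$f$ is the Mosco limit of $\{f_n\}$;*

**ii:** *the $f_n$ have a common finite upper bound on a nonempty open set.*

*Then for each $\bar x^*\in\partial f(\bar x)$ there are $x_n\in E$ and $x_n^*\in E^*$ such that:*

**a:** *$x_n\to\bar x$ and $f_n(x_n)\to f(\bar x)$;*

**b:** *$x_n^*\in\partial f_n(x_n)$ for all $n$;*

**c:** *$x_n^*\to\bar x^*$ in the weak\* topology;*

**d:** *$k_n\,\sigma_Q(x_n^*-\bar x^*)\to0$ for some positive integers $k_n\to\infty$.*

*Proof.* There are $c>0$ and a ball $a+\rho B$, $\rho>0$, on which $g_n\le c$ for all $n$. Since $Q$ generates $E$, we may choose its centre $a$ in $K:=mQ$ for some $m\in\mathbb N$. Take $\epsilon_n$ as in (5).

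Let $x\in E$, $q\in K$ and $s>\|x-q\|/\rho$. The point $u:=a+(q-x)/s$ lies in $a+\rho B$, and

$$\frac{x+su}{1+s}=\frac{q+sa}{1+s}\in K .$$

Convexity and (5) therefore give

$$-(1+s)\epsilon_n\le g_n(x)+sc .$$

The infimum of the admissible $s$, over all $q\in K$, is $d_K(x)/\rho$. Hence

$$g_n(x)+Md_K(x)+\epsilon_n\ge0,\qquad\text{where } M:=\frac{c+\sup_j\epsilon_j}{\rho}.$$

Now apply Theorem 2 to the functions $g_n$ and the set $K\supset Q$, and round each $k_n$ up to an integer. ∎

## References

ATTOUCH, H. (1984) *Variational Convergence for Functions and Operators.* Pitman, Boston.

ATTOUCH, H. and BEER, G. (1993) On the convergence of subdifferentials of convex functions. *Arch. Math.* **60**, 389–400.

BORWEIN, J.M. (1982) A note on ε-subgradients and maximal monotonicity. *Pacific J. Math.* **103** (2), 307–314.

BRØNDSTED, A. and ROCKAFELLAR, R.T. (1965) On the subdifferentiability of convex functions. *Proc. Amer. Math. Soc.* **16** (4), 605–611.

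CORREA, R., PÉREZ-AROS, P. and SANTANDER, J.P. (2025) Duality for the Γ-convergence of convex functions. arXiv:2509.21863.

DAVIS, W.J., FIGIEL, T., JOHNSON, W.B. and PEŁCZYŃSKI, A. (1974) Factoring weakly compact operators. *J. Funct. Anal.* **17**, 311–327.

LASSONDE, M. (2019) Subdifferential stability and subdifferential sum rules. arXiv:1812.11464.

ZAGRODNY, D. (2005) On the weak* convergence of subdifferentials of convex functions. *J. Convex Anal.* **12** (1), 213–219.

ZAGRODNY, D. (2007) A weak* approximation of subgradient of convex function. *Control and Cybernetics* **36** (3).

ZAGRODNY, D. (2013) Convergences of subgradients of sequences of convex functions. *Nonlinear Anal.* **84**, 84–90.
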